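\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Hfb}{H_0^{\mathrm{fb}}}
\newcommand{\FM}{\textnormal{\texttt{ForwardMatch}}}
\newcommand{\PS}{\textnormal{\texttt{PairSwap-ICI}}}

\title{Testing conditional independence\\ under isotonicity and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hore, Soloff, Barber and Samworth showed that conditional independence of $X$ and $Y$ given $Z$ can be tested from i.i.d.\ data when $X$ is stochastically nondecreasing in $Z$. We study this hypothesis under feedback, where each $(Y_t,Z_t)$ may depend on earlier observations in an arbitrary, unknown way. For $[0,1]$-valued $X$ and $Y$, any Borel partial order and any atomless law $P$ of $Z$, we determine the smallest expected conditional covariance that a valid test can detect uniformly over i.i.d.\ alternatives with $\E[X\mid Z]$ nondecreasing. Up to a factor $\log\log n$, it is $n^{-1/2}+M_n$, where $M_n$ is the largest expected fraction of a sample from $P$ lying on the Pareto front of an upper set. For $0<a\le 1/2$, it is $O(n^{-a})$ exactly when $M_n$ is. The upper bound comes from an online matching test that is valid in finite samples and uses $P$ only for power. A second version needs no knowledge of $P$ and loses logarithmic factors. The lower bound comes from a sampling mechanism that obeys the null, yet reproduces an i.i.d.\ sample from an alternative. In particular, in dimension three or more there are pair-swap tests whose worst-case Type~I error under feedback tends to one.
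\end{abstract}

\section{Introduction}

Data are often collected in response to earlier data. The next dose depends on the toxicities seen so far, a surveyor returns to sites with unusual readings, and in a time series today's response is tomorrow's confounder. We refer to such dependence as \emph{feedback}. Our question is whether a response $X$ depends on a covariate $Y$ once a confounder $Z$ is accounted for, when the feedback mechanism is unknown.

Even for i.i.d.\ data, no valid test of conditional independence has non-trivial power if the variables are continuous and the null is unrestricted \citep{SP}. Smoothness is one remedy \citep{NBW,KNBW,CHB}. For sequentially collected data, existing methods typically assume one of the following:
\begin{enumerate}[(a)]
\item a known or well-estimated law of one variable given $Z$ \citep{SMR,GHL,HS,RMAG};
\item a known sampling policy \citep{HQ,NJ}; or
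\item regression functions that can be estimated accurately, which gives asymptotic guarantees \citep{SS}.
\end{enumerate}
For i.i.d.\ data, \citet{HSBS} found that a qualitative assumption suffices, namely that $X$ is stochastically nondecreasing in $Z$. Their test is valid for every partial order, and they establish optimality properties when $Z$ is real. We determine how much this assumption allows one to detect under feedback, for every partial order.

\subsection{Our approach}

Let $\Zcal$ be a standard Borel space with a Borel partial order $\preceq$. Write $\up z=\{z':z\preceq z'\}$ and $\dn z=\{z':z'\preceq z\}$. A set $U$ is an \emph{upper set} if $\up z\subseteq U$ for all $z\in U$. All sets and functions below are Borel. We observe $(X_t,Y_t,Z_t)\in[0,1]^2\times\Zcal$ for $t=1,\dots,n$, and $\mathcal F_t$ is the $\sigma$-field of the first $t$ observations. Our null hypothesis $\Hfb$ is the following.

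\begin{assumption}[Isotonic conditional independence with feedback]\label{asm:null}
There is a Markov kernel $K$, with $K([x,1]\mid z)$ nondecreasing in $z$ for every $x$, such that
\[
X_t\mid \mathcal F_{t-1},Y_t,Z_t\ \sim\ K(\cdot\mid Z_t)\qquad\text{for all }t.
\]
\end{assumption}

Nothing is assumed about the law of $(Y_t,Z_t)$ given the past. For i.i.d.\ data this is the null of \citet{HSBS}. If $Z_t=X_{t-1}$ and $Y_t$ is a lagged value of a second series, it says that $X$ is a stochastically monotone Markov chain that the second series does not help to predict. Boundedness is no restriction for validity, since the null is preserved by nondecreasing transformations of $X$ and arbitrary transformations of $Y$.

Fix $\alpha\in(0,1/4]$ and an atomless probability measure $P$ on $\Zcal$. Let $\mathcal A(P,\beta)$ be the set of laws $Q$ of $(X,Y,Z)$ such that
\[
Z\sim P,\qquad z\mapsto\E[X\mid Z=z]\text{ is nondecreasing},\qquad \E\,\mathrm{Cov}(X,Y\mid Z)\ge\beta .
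\]
The \emph{detection boundary} $\beta_n^*=\beta_n^*(P)$ is the infimum of those $\beta>0$ for which some test, possibly randomized, has level $\alpha$ over $\Hfb$ and power at least $1-\alpha$ against $Q^n$ for every $Q\in\mathcal A(P,\beta)$.

The answer involves one geometric quantity. For $Z_1,\dots,Z_n$ i.i.d.\ from $P$, define the \emph{Pareto fraction}
\begin{align*}
M_n&=\sup_{U}\ \frac1n\,\E\,\#\bigl\{\text{minimal elements of }\{Z_1,\dots,Z_n\}\cap U\bigr\}\\
&=\sup_U\int_U\bigl(1-P(U\cap\dn z)\bigr)^{n-1}\,dP(z),
\end{align*}
where $U$ ranges over upper sets. This is nonincreasing in $n$, and $M_n\ge1/n$.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $\alpha$, such that for every $(\Zcal,\preceq)$, every atomless $P$ and every $n\ge30$,
\[
c\Bigl(\frac1{\sqrt n}+\frac{M_n}{\log\log n}\Bigr)\ \le\ \beta_n^*\ \le\ C\Bigl(\frac1{\sqrt n}+M_n\Bigr).
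\]
Moreover, for fixed $P$:
\begin{enumerate}[(i)]
\item $\beta_n^*\to0$ if and only if $M_n\to0$;
\item for each $a\in(0,1/2]$, $\beta_n^*=O(n^{-a})$ if and only if $M_n=O(n^{-a})$.
\end{enumerate}
\end{theorem}

Thus $M_n=O(n^{-1/2})$ is necessary and sufficient for detection at the parametric rate. The quantity $M_{n+1}$ is also a learning curve. It is the worst-case expected error when an upper set is estimated from $n$ noiselessly labelled points by the upward closure of the positive examples. In this sense, testing under feedback is as hard as learning the level sets of the nuisance function.

\subsection{Background: matched pairs and feedback}

The \PS\ test of \citet{HSBS} inspects all the $(Y_i,Z_i)$ and selects disjoint pairs with $Z_i\preceq Z_j$. It then compares a statistic such as $\sum(X_i-X_j)$ with its values under random swaps within pairs. Its validity uses the fact that the $X_i$ are independent draws from $K(\cdot\mid Z_i)$ given the \emph{entire} design. Under feedback this fails, because the arrival of a later point near $Z_i$ can carry information about $X_i$.

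One might hope to check the data for feedback, and use an i.i.d.\ method if none is found. Theorem~\ref{thm:forge} shows that this cannot work in general. Feedback can create the appearance of conditional dependence while leaving data that are indistinguishable from i.i.d.

Adaptivity is known to be costly in other problems. \citet{Lat} proves lower bounds for linear and kernel regression with adaptive covariates. \citet{BV} give an estimation problem that becomes much harder when an adversary may inspect the sample and delete points. Our mechanism never deletes or alters a response: given the past, every $X_t$ is a draw from the null kernel.

\subsection{Our contributions}

Section~\ref{sec:method} introduces the \FM\ test and proves that it is valid under $\Hfb$. Section~\ref{sec:design} gives two matching rules, one based on $P$ and one computed from the data. Section~\ref{sec:power} establishes their power and the lower bound. It also shows that $\beta_n^*\asymp n^{-1/\max(d,2)}$ for densities bounded above and below on $[0,1]^d$, and that feedback has a polynomial cost in a linear probability model when $d\ge3$. Section~\ref{sec:disc} discusses what remains open. The proofs, apart from that of validity, are in the Appendix.

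\section{Methodology}\label{sec:method}

The analyst fixes $\ell<n$ and proceeds as follows.
\begin{enumerate}[(i)]
\item Each of the times $t=1,\dots,\ell$ opens a \emph{request}.
\item At each time $s>\ell$, she may match to $s$ any open requests $t$ with $Z_t\preceq Z_s$, and she may abandon open requests. Either action closes the request. Her decisions may use $\mathcal F_{s-1}$, $Z_s$ and independent randomization.
\end{enumerate}
Let $s(t)$ be the time to which $t$ is matched. Put $X_t^\dagger=X_{s(t)}$ if $t$ is matched, and $X_t^\dagger=1$ otherwise. Define weights $a_t=Y_t$ for $t\le\ell$ and $a_s=-\sum_{t:s(t)=s}Y_t$ for $s>\ell$. The \FM\ test rejects when $p\le\alpha$, where
\[
S=\sum_{t\le\ell}Y_t(X_t-X_t^\dagger),\qquad V=\sum_{t\le n}a_t^2,\qquad
p=\min\Bigl\{1,\ \exp\Bigl(-\frac S{\sqrt\ell}+\frac V{8\ell}\Bigr)\Bigr\}.
\]
An unmatched request stays in the statistic with its least favourable partner value. Dropping it would allow the sampling mechanism to decide which responses count.

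\subsection{Validity}

\begin{theorem}\label{thm:valid}
Under $\Hfb$, for every matching rule as above, $\Prob\{p\le u\}\le u$ for all $u\in[0,1]$.
\end{theorem}

\begin{proof}
Condition on the analyst's randomization. Let $g(z)=\int x\,K(dx\mid z)$, which is nondecreasing with values in $[0,1]$.

\paragraph{Step 1: removing the nuisance function.}
We have $g(Z_t)\le g(Z_{s(t)})$ for matched requests, and $g(Z_t)\le1$ for the others. As $Y_t\ge0$, it follows that $S\le\sum_{t\le n}a_t\{X_t-g(Z_t)\}$ on every sample path.

\paragraph{Step 2: a supermartingale bound.}
Given $(\mathcal F_{t-1},Y_t,Z_t)$, the weight $a_t$ is fixed and $X_t\in[0,1]$ has mean $g(Z_t)$. By the lemma of \citet{Hoef}, the variable
$\exp[a_t\{X_t-g(Z_t)\}/\sqrt\ell-a_t^2/(8\ell)]$
has conditional mean at most one. Multiplying over $t$ and using Step~1 gives $\E\exp\{S/\sqrt\ell-V/(8\ell)\}\le1$. Markov's inequality finishes the proof.
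\end{proof}

\section{Designing a powerful \FM\ test}\label{sec:design}

\subsection{What the matching must achieve}

For the upper bound we allow dependent alternatives. The next assumption holds for i.i.d.\ data from any $Q\in\mathcal A(P,\beta)$.

\begin{assumption}[Signal]\label{asm:alt}
There is a nondecreasing $m:\Zcal\to[0,1]$ such that, for all $t$,
\[
\E[X_t\mid\mathcal F_{t-1},Z_t]=m(Z_t),\qquad \E[Y_t\{X_t-m(Z_t)\}\mid\mathcal F_{t-1}]\ge\beta .
\]
\end{assumption}

The \emph{cost} of request $t$ is $D_t=m(Z_{s(t)})-m(Z_t)$ if it is matched, and $D_t=1-m(Z_t)$ otherwise. In both cases $D_t\in[0,1]$.

\begin{lemma}\label{lem:power}
Suppose that Assumption~\ref{asm:alt} holds, that $\E V\le A\ell$ and that $\E\sum_{t\le\ell}D_t\le\ell\Delta$. There is a constant $C=C(A,\alpha)$ such that $\Prob\{p\le\alpha\}\ge1-\alpha$ whenever $\beta\ge C(\ell^{-1/2}+\Delta)$.
\end{lemma}

We therefore need partners that are close in the value of an unknown monotone function. We must choose them online, and must not send too many requests to one partner.

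\subsection{An oracle strategy: flow matching}

The following lemma is a fractional version of the theorem of \citet{Dil}, with a bound on the density. Its proof follows the duality arguments of \citet{Ful} and \citet{Str}.

\begin{lemma}\label{lem:flow}
For every $B>0$ and $n\ge1$, there is a function $\pi:\Zcal^2\to[0,B]$, vanishing unless $z\preceq z'$, such that $\int\pi(z,z')\,dP(z')\le1$ for all $z$, $\int\pi(z,z')\,dP(z)\le1$ for all $z'$, and
\[
1-\iint\pi\,dP\,dP\le(1+n/B)M_n .
\]
\end{lemma}

We call $\pi$ a \emph{flow}. For intuition, split the unit cube into $B$ equal subcubes and send each to its upper diagonal neighbour. Under the uniform law, the mass left over is at most $dB^{-1/d}$.

\paragraph{Flow matching.}
Fix $\kappa\ge1$ and take $\ell=\lfloor n/2\rfloor$. For $j=1,\dots,\ell$, let
\[
q_j=\frac{2\kappa}{j+4\kappa},
\]
let $\pi_j$ be a flow with $B=1/(2q_j)$, and put $r_j(z)=\int\pi_j(z,z')\,dP(z')$. At time $s=2\ell+1-j$, treat each open request $t$ independently. Match it to $s$ with probability $q_j\pi_j(Z_t,Z_s)$, abandon it with probability $q_j\{1-r_j(Z_t)\}$, and otherwise leave it open. Both probabilities are at most $1/2$.

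A request becomes less selective as the number $j$ of remaining arrivals falls. An acceptance probability of about $2/j$ is familiar from the stopping problem of \citet{Mos}. Here it controls the cost and the load on each partner simultaneously.

\subsection{A data-driven strategy: chain matching}

From now on let $L=\lceil3\log n\rceil$.

\paragraph{Chain matching.}
Take $\ell=\lfloor n/(50\log n)\rfloor$. Partition $Z_1,\dots,Z_\ell$ into as few chains as possible, which takes polynomial time by bipartite matching. Call $t$ \emph{eligible} if $Z_t$ has at least $L+1$ successors in its chain. In that case let $Z_{t^+}$ be the $(L+1)$st successor, and put $\mathcal I_t=\up Z_t\cap\dn Z_{t^+}$. At each time $s>\ell$, match to $s$ the first open eligible request with $Z_s\in\mathcal I_t$, if there is one.

This rule uses only order comparisons between observed points.

\section{Power analysis}\label{sec:power}

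\subsection{Power guarantees for \FM}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asm:alt} holds and that, given $\mathcal F_{t-1}$, each $Z_t$ has a density in $[1/\kappa,\kappa]$ with respect to the atomless law $P$. For $n\ge2$, \FM\ with flow matching has power at least $1-\alpha$ whenever
\[
\beta\ge C(\alpha,\kappa)\,(n^{-1/2}+M_n).
\]
\end{theorem}

So $P$ needs to be known only up to a bounded density ratio. Even this can be avoided.

\begin{theorem}\label{thm:chain}
For $n$ larger than an absolute constant and every atomless $P$, \FM\ with chain matching has power at least $1-\alpha$ against i.i.d.\ data from any $Q\in\mathcal A(P,\beta)$ whenever
\[
\beta\ge C(\alpha)\Bigl(\sqrt{\frac{\log n}{n}}+M_n\log^4n\Bigr).
\]
\end{theorem}

\subsection{Hardness of testing the null $\Hfb$}\label{sec:hard}

The hard alternatives are binary, and we code $X$ and $Y$ as $\pm1$ when discussing them. Recoding to $\{0,1\}$ divides covariances by four.

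Let $m:\Zcal\to[-1/2,1/2]$ be nondecreasing, let $R\subseteq\Zcal$, and let $h\in(0,1/8]$. Assume that
\begin{equation}\label{eq:gap}
|m(z)-m(z')|\ge h\quad\text{whenever $z\in R$ and $z'\notin R$ are comparable.}
\end{equation}
Define $Q$ by taking $Z\sim P$, an independent uniform sign $Y$, and
\begin{equation}\label{eq:Q}
\E[X\mid Y,Z]=m(Z)+bY\mathbf 1_R(Z),\qquad b=h/8 .
\end{equation}
Two points of $R$ are \emph{in conflict} if they are comparable and their values of $m$ differ by less than $2h$.

\begin{theorem}[Forging an i.i.d.\ sample]\label{thm:forge}
Let $N\ge2n$ and draw $N$ points independently from $P$. Suppose that, with probability at least $1-\delta$, every connected component of the conflict graph on those points that fall in $R$ has at most $N/(4n)$ vertices. Then every test $\phi$ satisfies
\begin{equation}\label{eq:forge}
\E_{Q^n}\phi\ \le\ \sup_{\Hfb}\E\phi+\delta+e^{-n/4}.
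\end{equation}
In particular, if each $z\in R$ is in conflict with a set of mass at most $1/(40nL)$, then \eqref{eq:forge} holds with $\delta=4eL/n^2$.
\end{theorem}

The sample may contain polynomially many pairs at which the regression function \eqref{eq:Q} violates monotonicity, so it need not be possible to interpolate that function by a null. Instead we attach a hidden sign to each component, drawn after the fact from the \emph{last} observation in that component. Its law is chosen so that, given the signs, every response follows a monotone kernel when the data are read forwards in time.

Hardness thus reduces to finding a large set $R$ with few conflicts. Let
\[
J_n=\min\bigl\{j\ge1:\ M_{2^jn}\le10^{-6}M_n\ \text{ or }\ 2^j\ge16L\bigr\}.
\]
Then $J_n=O(\log\log n)$ always, and $J_n$ is bounded if $M_n\asymp n^{-a}$ for some $a>0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every atomless $P$ and $n\ge30$,
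\[
\beta_n^*\ge c\,\max\bigl\{n^{-1/2},\ M_n/J_n,\ M_{8nL}\bigr\}.
\]
\end{theorem}

\subsection{Examples and the price of feedback}

\begin{corollary}\label{cor:examples}
\begin{enumerate}[(i)]
\item Let $\Zcal=[0,1]^d$ with the coordinatewise order, and let $P$ have a density bounded away from zero and infinity. Then $\beta_n^*\asymp n^{-1/\max(d,2)}$ as $n\to\infty$.
\item Let $\Zcal$ consist of $w\le n$ mutually incomparable copies of $[0,1]$, with $P$ uniform and $n\ge30$. Then $\beta_n^*\asymp n^{-1/2}+w/n$, with constants depending only on $\alpha$.
\end{enumerate}
\end{corollary}

The order $n^{-1/d}$ is that of the bias of nearest-neighbour matching \citep{AI}. Part~(i) shows that, under $\Hfb$, no bias correction can lead to a better detection rate. The obstruction is already present in a linear model.

\begin{corollary}\label{cor:price}
Fix $d\ge3$. Let $Z$ be uniform on $[0,1]^d$, let $Y$ be an independent uniform sign, and let $X\in\{\pm1\}$ satisfy
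\[
\E[X\mid Y,Z]=\frac1d\sum_{j=1}^dZ^{(j)}-\frac12+b_nY,\qquad n^{-2/(d+2)}\ll b_n\ll(n\log n)^{-1/d}.
\]
Against i.i.d.\ data from this model, every test with level $\alpha$ over $\Hfb$ has power at most $\alpha+o(1)$. On the other hand, there is a \PS\ test whose power tends to one. The worst-case Type~I error of that test over $\Hfb$ also tends to one.
\end{corollary}

\section{Discussion}\label{sec:disc}

Stochastic monotonicity permits finite-sample tests of conditional independence under arbitrary feedback, and the Pareto fraction measures what they can detect. Several questions remain.
\begin{itemize}
\item \emph{The iterated logarithm.} We do not know whether the factor $J_n$ in Theorem~\ref{thm:lower} can be removed for every $P$. We also do not know whether a test without knowledge of $P$ must lose logarithmic factors.
\item \emph{Restricted feedback.} The mechanism in Theorem~\ref{thm:forge} depends on the null kernel and has long memory. Our lower bounds do not apply to smaller nulls, such as rapidly mixing processes or a known policy.
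\item \emph{Other measures of dependence.} We have treated one-sided separation in expected conditional covariance, and have not optimized constants. Omnibus alternatives would require different statistics.
\item \emph{Other shape constraints.} The proof of Theorem~\ref{thm:forge} uses the order only to check that the regression function can be shifted separately on each component. It would be interesting to find the analogue of $M_n$ for constraints such as convexity.
\end{itemize}

\appendix

\section{Properties of the Pareto fraction}

\begin{lemma}\label{lem:cover}
For every $A\subseteq\Zcal$, $\lambda>0$ and $n\ge1$,
\[
P\{z\in A:P(A\cap\up z)\le\lambda\}\le(1+n\lambda)M_n .
\]
\end{lemma}

\begin{proof}
The set $U=\{z:P(A\cap\up z)\le\lambda\}$ is an upper set. Draw $Z_0,\dots,Z_n$ independently from $P$; they are almost surely distinct. Suppose that $Z_0\in A\cap U$. One possibility is that $Z_0$ is minimal in $\{Z_0,\dots,Z_n\}\cap U$, which has probability at most $M_{n+1}\le M_n$. Otherwise $Z_0\in A\cap\up Z_i$ for some minimal element $Z_i$ of $\{Z_1,\dots,Z_n\}\cap U$. Each such set has mass at most $\lambda$, and their expected number is at most $nM_n$.
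\end{proof}

A \emph{slab} is a set $R=U\setminus U'$, where $U'\subseteq U$ are upper sets. Intersecting a slab with an upper set, or removing an upper set from it, gives a slab. A slab is \emph{$\lambda$-thin} if $P(R\cap\dn z)\le\lambda$ and $P(R\cap\up z)\le\lambda$ for all $z\in R$. Let $\tau(\lambda)$ be the supremum of $P(R)$ over slabs satisfying only the first of these two conditions.

\begin{lemma}\label{lem:slab}
\begin{enumerate}[(i)]
\item A slab $R$ with $P(R\cap\dn z)\le\lambda$ for all $z\in R$ contains a $2\lambda$-thin slab of mass at least $P(R)/2$.
\item For all $\lambda>0$ and $n\ge1$, $\tau(\lambda)\le2(1+2n\lambda)M_n$.
\item For $n\ge2$, there is a $1/(10n)$-thin slab of mass at least $10^{-5}M_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fubini's theorem, $\int_RP(R\cap\up z)\,dP=\int_RP(R\cap\dn z)\,dP\le\lambda P(R)$. By Markov's inequality, the slab $\{z\in R:P(R\cap\up z)\le2\lambda\}$ has mass at least $P(R)/2$. This proves (i), and Lemma~\ref{lem:cover} then gives (ii).

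For (iii), let $U$ be an upper set and $f(z)=P(U\cap\dn z)$. The set $\{z\in U:f(z)\le\lambda\}$ is a slab of mass at most $\tau(\lambda)$. Also
\[
(1-f)^{n-1}\le e^{-nf/2}=\int_0^\infty e^{-s}\mathbf 1\{f\le2s/n\}\,ds .
\]
Integrating over $U$ and using (ii) for $s>5$, we obtain
\[
M_n\le\tau(10/n)+M_n\int_5^\infty2(1+4s)e^{-s}\,ds=\tau(10/n)+50e^{-5}M_n .
\]
Hence $M_n\le2\tau(10/n)$ for every $n\ge2$. Apply this at $n$ and at $200n$, with (ii) in between:
\[
M_n\le2\tau(10/n)\le16004\,M_{200n}\le32008\,\tau\bigl(1/(20n)\bigr).
\]
Part (i) now gives (iii).
\end{proof}

The next proof adapts the container algorithm of \citet{KW}.

\begin{lemma}\label{lem:width}
Let $w_n$ be the size of the largest antichain among $n\ge3$ independent draws from $P$. Then $\E w_n\le CnM_n\log^2n$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $M=M_n$, and let $A$ be an antichain in the sample. Start with $G=\Zcal$, and repeat the following step while $P(G)>4M$. Put
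\[
G^\circ=\{z\in G:P(G\cap\up z)\le P(G)/(4nM)\}.
\]
If some $Z_i\in A$ lies in $G\setminus G^\circ$, record $i$ and replace $G$ by $G\setminus\up Z_i$. Otherwise record $0$ and replace $G$ by $G^\circ$.

Lemma~\ref{lem:cover} gives $P(G^\circ)\le M+P(G)/4\le P(G)/2$. Since $nM\ge1$, either move multiplies $P(G)$ by at most $1-1/(4nM)$. The procedure therefore stops within $k=\lceil4nM\log n\rceil$ steps. Because $A$ is an antichain, all its unrecorded points belong to the final $G$.

There are at most $(n+2)^k$ records. For a fixed record, the final $G$ depends only on the recorded sample points. Condition on these, and let $v=\lceil8k\log(n+2)\rceil\ge4e^2nM$. If $P(G)\le4M$, the probability that $G$ contains at least $v$ other sample points is at most $(4enM/v)^v\le e^{-v}$. A union bound gives $\Prob\{w_n>k+v\}\le1/n$, so $\E w_n\le k+v+1$.
\end{proof}

\section{Proofs of the power guarantees}

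\subsection{Proof of Lemma~\ref{lem:power}}

We have the identity
\[
S=\sum_{t\le\ell}Y_t\{X_t-m(Z_t)\}+\sum_{s>\ell}a_s\{X_s-m(Z_s)\}-\sum_{t\le\ell}Y_tD_t .
\]
The first sum is at least $\ell\beta$ plus a centred martingale with variance at most $\ell$. The second is a centred martingale with variance at most $A\ell$, because $a_s$ is determined by $\mathcal F_{s-1}$, $Z_s$ and independent randomization. By the inequalities of Chebyshev and Markov, with probability at least $1-\alpha$ the two martingales are at least $-2\sqrt{\ell/\alpha}$ and $-2\sqrt{A\ell/\alpha}$, while $\sum D_t\le4\ell\Delta/\alpha$ and $V\le4A\ell/\alpha$. On this event,
\[
\frac S{\sqrt\ell}-\frac V{8\ell}\ge\sqrt\ell\Bigl(\beta-\frac{4\Delta}\alpha\Bigr)-\frac{2(1+\sqrt A)}{\sqrt\alpha}-\frac A{2\alpha}.
\]
This is at least $\log(1/\alpha)$ when $C$ is large enough. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

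Let $\Pi=\{\pi\in L^2(P\otimes P):0\le\pi(z,z')\le B\mathbf 1\{z\preceq z'\}\}$, which is convex and weakly compact. For $u,v:\Zcal\to[0,1]$, define
\[
\Lambda(\pi;u,v)=\int(u+v)\,dP+\iint\pi(z,z')\{1-u(z)-v(z')\}\,dP\,dP .
\]
This is affine and weakly continuous in $\pi$, and also in $(u,v)$. For such a function on a product of convex sets, one of them compact, the minimax theorem of \citet{Sion} gives $\max_\pi\inf_{u,v}\Lambda=\inf_{u,v}\max_\pi\Lambda$.

Fix $u,v$, and put $A_s=\{z:u(z)\le s<1-v(z)\}$. Then $\int_0^1P(A_s^c)\,ds\le\int(u+v)\,dP$ and $\int_0^1\mathbf 1\{z,z'\in A_s\}\,ds\le\{1-u(z)-v(z')\}_+$. Hence
\begin{align*}
\max_\pi\Lambda&=\int(u+v)\,dP+B\iint_{z\preceq z'}\{1-u(z)-v(z')\}_+\,dP\,dP\\
&\ge1-\int_0^1\!\int_{A_s}\{1-BP(A_s\cap\up z)\}\,dP(z)\,ds\ \ge\ 1-(1+n/B)M_n,
\end{align*}
by Lemma~\ref{lem:cover} with $\lambda=1/B$.

Take a Borel version of a maximizer $\pi$ of $\inf_{u,v}\Lambda$ that satisfies the constraints everywhere. Let $r(z)$ and $r'(z')$ be its two marginal densities. Then
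\[
\inf_{u,v}\Lambda=\iint\pi\,dP\,dP-\int(r-1)_+\,dP-\int(r'-1)_+\,dP .
\]
Divide $\pi$ by $\max\{1,r(z)\}\max\{1,r'(z')\}$. Both marginals become at most one everywhere, and the mass lost is at most the sum of the last two integrals. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We verify the conditions of Lemma~\ref{lem:power}. Call time $s=2\ell+1-j$ \emph{round} $j$.

\paragraph{Step 1: survival.}
Given everything that precedes round $j$, an open request $t$ closes in that round with probability at least $q_j\{r_j(Z_t)/\kappa+1-r_j(Z_t)\}\ge q_j/\kappa$. So, given $\mathcal F_\ell$, it is open at the start of round $j$ with probability at most
\[
\prod_{i=j+1}^\ell\Bigl(1-\frac2{i+4\kappa}\Bigr)=\frac{(j+4\kappa-1)(j+4\kappa)}{(\ell+4\kappa-1)(\ell+4\kappa)}\le u_j:=\Bigl(\frac{j+4\kappa}\ell\Bigr)^2 .
\]
The case $j=0$ bounds the probability that it never closes. Note that
\begin{equation}\label{eq:uq}
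u_jq_j^2=4\kappa^2/\ell^2,\qquad \sum_{j=1}^\ell u_jq_j\le10\kappa^2 .
\end{equation}

\paragraph{Step 2: cost.}
Define the nonnegative function
\[
f_j(z)=\int\pi_j(z,z')\{m(z')-m(z)\}\,dP(z')+\{1-r_j(z)\}\{1-m(z)\}.
\]
The second marginal of $\pi_j$ is at most one, so
\begin{align*}
\int f_j\,dP&=\iint\pi_j(z,z')m(z')\,dP\,dP-\int m\,dP+\int(1-r_j)\,dP\\
&\le\int(1-r_j)\,dP\le(1+2nq_j)M_n .
\end{align*}
An open request $t$ incurs conditional expected cost at most $\kappa q_jf_j(Z_t)$ in round $j$, and $Z_t$ has density at most $\kappa$. Step~1 therefore gives
\[
\E D_t\le u_0+\kappa^2M_n\sum_{j=1}^\ell u_jq_j(1+2nq_j)\le C\kappa^4M_n ,
\]
where we used \eqref{eq:uq}, $n\le3\ell$ and $M_n\ge1/n$.

\paragraph{Step 3: load.}
Let $W_s$ be the number of requests matched to $s$. For $t\ne t'$, the pair $(Z_t,Z_{t'})$ has density at most $\kappa^2$. The probability that both requests are matched in round $j$ is thus at most
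\[
u_jq_j^2\,\kappa\,\E\int\pi_j(Z_t,z')\pi_j(Z_{t'},z')\,dP(z')\le\kappa^3u_jq_j^2=4\kappa^5/\ell^2 .
\]
Here we applied Step~1 to $t$ alone, and again used the bound on the second marginal. Summing over pairs and rounds gives $\E\sum_sW_s(W_s-1)\le4\kappa^5\ell$. Since $\sum_sW_s\le\ell$ and $|a_s|\le W_s$, we obtain $\E V\le6\kappa^5\ell$. Lemma~\ref{lem:power} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}

Each arrival serves at most one request, so $V\le2\ell$. It remains to bound the cost.

\paragraph{Step 1: the intervals carry enough mass.}
We use a standard sample compression argument. Choose $j$ intervals with endpoints among $Z_1,\dots,Z_\ell$; there are at most $\ell^{2j}$ choices of indices. Condition on the endpoints. If the union has mass at most $jL/(e^2\ell)$, it contains $jL$ or more of the other points with probability at most $e^{-jL}\le n^{-3j}$. Outside an event of probability $2/n$, this happens for no $j$ and no choice.

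Let $T$ be any set of eligible requests. Grouping them by position in their chains modulo $L+2$, we find $j\ge|T|/(L+2)$ of them whose chain segments from $Z_t$ to $Z_{t^+}$ are disjoint. These segments contain $jL$ points that are not endpoints. Outside the exceptional event, therefore,
\[
P\Bigl(\bigcup_{t\in T}\mathcal I_t\Bigr)\ge\frac{|T|L}{(L+2)e^2\ell}\ge\frac{|T|}{23\ell}\qquad\text{for all }T .
\]

\paragraph{Step 2: the eligible requests are served.}
Given $Z_1,\dots,Z_\ell$ with this property, each arrival multiplies the expected number of open eligible requests by at most $1-1/(23\ell)$. There are $n-\ell\ge46\ell\log n$ arrivals. The expected number of eligible requests left unmatched is thus at most $\ell n^{-2}+2\ell/n\le2$.

\paragraph{Step 3: cost.}
A matched request costs at most $m(Z_{t^+})-m(Z_t)$, and an ineligible one costs $1-m(Z_t)$. Along one chain these bounds telescope to at most $L+1$. By Dilworth's theorem the number of chains is the size of the largest antichain among $Z_1,\dots,Z_\ell$, which is at most $w_n$. Lemma~\ref{lem:width} gives
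\[
\E\sum_{t\le\ell}D_t\le(L+1)\E w_n+2\le C\ell M_n\log^4n .
\]
Now apply Lemma~\ref{lem:power}. \qed

\section{Proofs of the hardness results}

\subsection{Proof of Theorem~\ref{thm:forge}}

Drawing the sample from a larger hidden pool is a standard device in distribution-free lower bounds; see, for example, \citet{Bar}. The new ingredient is Step~2.

\paragraph{Step 1: a pool.}
Draw $(x_i,y_i,z_i)$, $i\le N$, independently from $Q$. Independently draw $I_1,\dots,I_N$ i.i.d.\ Bernoulli with mean $\rho=2n/N$. The data are the first $n$ triples with $I_i=1$, in order. Let $F$ be the event that at least $n$ triples are selected. Then $\Prob(F^c)\le e^{-n/4}$ by Chernoff's bound, and given $F$ the data have law exactly $Q^n$.

Call $(z_1,\dots,z_N)$ \emph{good} if all conflict components have at most $N/(4n)$ vertices. In Steps~2--4 we condition on a good pool, identify components with sets of indices, and write $m_i=m(z_i)$.

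\paragraph{Step 2: the hidden signs.}
For $z_i\in R$, the pair $(x_i,y_i)$ has mass function $(1+xm_i+bxy)/4$. Define
\[
\sigma_i(x,y)=\frac{hx+y(1+xm_i)/8}{1+xm_i+bxy},
\]
and write $\sigma_i=\sigma_i(x_i,y_i)$. The numerator sums to zero over $(x,y)$, so $\E\sigma_i=0$. Since $1+xm_i\ge1/2$, $h\le1/8$ and $b\le1/64$, we have $|\sigma_i|\le12/31$. Using $b=h/8$, we also have, for $\vartheta=\pm1$,
\begin{equation}\label{eq:factor}
(1+xm_i+bxy)\{1+\vartheta\sigma_i(x,y)\}=\{1+x(m_i+\vartheta h)\}(1+\vartheta y/8).
\end{equation}
For a component $\mathcal C$, put
\[
s_{\mathcal C}=\sum_{i\in\mathcal C}\sigma_iI_i\prod_{j\in\mathcal C,\ j>i}\frac{1-I_j}{1-\rho}.
\]
Only the last selected index of $\mathcal C$ can contribute, and $(1-\rho)^{|\mathcal C|}\ge1-\rho|\mathcal C|\ge1/2$. Hence $|s_{\mathcal C}|<1$. Given all the variables so far, draw independent signs $\theta_{\mathcal C}\in\{\pm1\}$ with means $s_{\mathcal C}$. This does not change the law of the data.

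\paragraph{Step 3: a monotone kernel.}
Set $g_i=m_i+h\theta_{\mathcal C}$ for $i\in\mathcal C$, and $g_i=m_i$ if $z_i\notin R$. We claim that $z_i\preceq z_j$ implies $g_i\le g_j$. If the points are in the same component, or both outside $R$, they receive the same shift. If they are in different components, then $m_j-m_i\ge2h$. If exactly one is in $R$, then $m_j-m_i\ge h$ by \eqref{eq:gap}. This proves the claim. So
\[
g(z)=\max\bigl(\{-1\}\cup\{g_i:z_i\preceq z\}\bigr)
\]
is nondecreasing, with $g(z_i)=g_i$. Let $K(\cdot\mid z)$ be the law on $\{\pm1\}$ with mean $g(z)$. This kernel is stochastically nondecreasing, and is determined by $(z_i)_{i\le N}$ and $\theta$.

\paragraph{Step 4: given the signs, the null holds.}
Let $\mathcal G_i=\sigma(I_j,I_jx_j,I_jy_j:j\le i)$. Different components involve disjoint families of the independent triples $(I_j,x_j,y_j)$. Therefore
\[
\Prob\{\theta=\vartheta\mid\mathcal G_i\}=\prod_{\mathcal C}\frac{1+\vartheta_{\mathcal C}\,\E[s_{\mathcal C}\mid\mathcal G_i]}2 ,
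\]
and the factor for $\mathcal C$ depends only on triples indexed by $\mathcal C$.

Suppose that $I_i=1$ and $i\in\mathcal C$. In the sum defining $s_{\mathcal C}$, the terms before $i$ vanish because they contain $1-I_i$. The term $i$ has conditional mean $\sigma_i$. Each later term $j$ has conditional mean zero, because $\sigma_j$ is centred and independent of $\mathcal G_i$ and all the indicators. Thus $\E[s_{\mathcal C}\mid\mathcal G_i]=\sigma_i$.

By Bayes' rule, the mass function of $(x_i,y_i)$ given $\mathcal G_{i-1}$, $I_i=1$ and $\theta$ is proportional to \eqref{eq:factor} with $\vartheta=\theta_{\mathcal C}$. The right-hand side of \eqref{eq:factor} is a product, so
\begin{equation}\label{eq:isnull}
x_i\mid\mathcal G_{i-1},\,I_i=1,\,y_i,\,\theta\ \sim\ K(\cdot\mid z_i).
\end{equation}
If $z_i\notin R$, no factor depends on $(x_i,y_i)$, and \eqref{eq:isnull} holds because $g_i=m_i$.

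The event that $i$ supplies the $t$th observation is determined by $\mathcal G_{i-1}$ and $I_i$. On this event the earlier observations are $\mathcal G_{i-1}$-measurable. If the pool runs out, complete the data with $Z_t=z_1$, $Y_t=1$ and fresh draws $X_t\sim K(\cdot\mid z_1)$. By \eqref{eq:isnull} and the tower property, the law of the data given a good pool and $\theta$ belongs to $\Hfb$.

Averaging over the pool and the signs gives $\Prob(F)\,\E_{Q^n}\phi\le\sup_{\Hfb}\E\phi+\delta$, which implies \eqref{eq:forge}.

\paragraph{Step 5: sparse conflicts.}
For the last assertion take $N=4nL$, so that each point of $R$ is in conflict with mass at most $\gamma=1/(10N)$. A component with more than $L$ vertices contains a tree on $k=L+1$ vertices. Integrating out leaves shows that a given labelled tree is present with probability at most $\gamma^{k-1}$. By Cayley's formula, the probability that the pool is not good is at most
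\[
\frac{N^k}{k!}\,k^{k-2}\gamma^{k-1}\le eN(e/10)^{L}\le eNn^{-3}=4eL/n^2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: the parametric term.}
Let $(X,Y)$ have mass function $(1+bxy)/4$, independently of $Z$. The case $b=0$ is a null. For $b=1/(2\sqrt n)$, the $\chi^2$-divergence of the $n$-sample law from this null is $(1+b^2)^n-1\le e^{1/4}-1$. The total variation distance is then less than $1/2\le1-2\alpha$. Hence $\beta_n^*\ge1/(8\sqrt n)$.

\paragraph{Step 2: alternatives supported on slabs.}
For a slab $R=U\setminus U'$, let $m$ equal $-1/2$ outside $U$, $0$ on $R$, and $1/2$ on $U'$. Take $h=1/8$. Then \eqref{eq:gap} holds, and two points of $R$ are in conflict exactly when they are comparable. After recoding, the law \eqref{eq:Q} belongs to $\mathcal A(P,P(R)/256)$. Theorem~\ref{thm:forge} gives
\begin{equation}\label{eq:slab}
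\beta_n^*\ge P(R)/256
\end{equation}
whenever it applies with $\delta+e^{-n/4}<1/2$. For $n\ge30$, this is so in each of two cases:
\begin{enumerate}[(A)]
\item $R$ is $1/(80nL)$-thin;
\item $R$ is a finite union of mutually incomparable cells, each of mass at most $1/(10n)$.
\end{enumerate}
Case (A) follows from the last assertion of the theorem. In case (B) every component lies in one cell, so $\delta\to0$ as $N\to\infty$ by the law of large numbers.

Lemma~\ref{lem:slab}(iii) at sample size $8nL$, together with (A), gives $\beta_n^*\ge cM_{8nL}$.

\paragraph{Step 3: a dichotomy.}
Let $\lambda=1/(10n)$, $J=J_n$ and $\lambda'=2^{-J}\lambda$. By Lemma~\ref{lem:slab}(iii) there is a $\lambda$-thin slab $R$ with $P(R)\ge10^{-5}M_n$. Put $f(z)=P(R\cap\dn z)$, and consider the slab $R'=\{z\in R:f(z)\le\lambda'\}$.

Suppose first that $P(R')\ge P(R)/2$. Lemma~\ref{lem:slab}(ii) gives
\[
5\cdot10^{-6}M_n\le\tau(\lambda')\le2.4\,M_{2^Jn},
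\]
so $M_{2^Jn}>10^{-6}M_n$. The definition of $J$ forces $2^J\ge16L$, that is, $2\lambda'\le1/(80nL)$. By Lemma~\ref{lem:slab}(i), $R'$ contains a slab of type (A) with mass at least $P(R)/4$. Thus $\beta_n^*\ge cM_n$.

\paragraph{Step 4: cutting a slab into cells.}
Suppose instead that $P(R')<P(R)/2$. The interval $(\lambda',\lambda]$ is a union of $J$ intervals of the form $(s/2,s]$. For one of them,
\[
P\{z\in R:s/2<f(z)\le s\}\ge P(R)/(2J).
\]
We adapt the random monotone functions of \citet{Tal}. The use of points covered by exactly one term comes from lower bounds for monotonicity testing \citep{BB,CWX}.

Draw a Poisson process of \emph{anchors} on $R$ with finite intensity measure $P/s$. Let $\nu(z)$ be the number of anchors in $\dn z$. This is Poisson with mean $f(z)/s$, so $\Prob\{\nu(z)=1\}\ge e^{-1/2}/2>0.3$ when $s/2<f(z)\le s$. Hence for some realization the set
\[
R^*=\{z\in R:\nu(z)=1\}
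\]
has mass at least $0.15\,P(R)/J$. Fix this realization. Since $\nu$ is nondecreasing, $R^*$ is a slab.

Partition $R^*$ according to the unique anchor below each point. If $z\preceq z'$ are both in $R^*$, the anchor of $z$ lies below $z'$, so they share a cell. The cell of an anchor $\xi$ is contained in $R\cap\up\xi$, so its mass is at most $\lambda$. Thus $R^*$ is of type (B), and \eqref{eq:slab} gives $\beta_n^*\ge cM_n/J$. \qed

\section{Proofs of Theorem~\ref{thm:main} and the corollaries}

\subsection{Proof of Theorem~\ref{thm:main}}

The displayed bounds follow from Theorem~\ref{thm:valid}, Theorem~\ref{thm:upper} with $\kappa=1$, and Theorem~\ref{thm:lower}. The upper bound gives the ``if'' parts of (i) and (ii). If $\beta_n^*\to0$, then $M_{8nL}\to0$, and monotonicity gives $M_n\to0$.

Now suppose that $\beta_n^*=O(n^{-a})$, and put $v_n=n^aM_n$. By Theorem~\ref{thm:lower} there is a constant $C'$ with $v_n\le C'J_n$ for all $n\ge30$. Fix $j$ with $2^{ja}\ge2\cdot10^6$. If $v_n>C'j$ for some $n\ge30$, then $J_n>j$, so $M_{2^jn}>10^{-6}M_n$ and $v_{2^jn}>2v_n$. Iterating gives $v_{2^{jk}n}>2^kv_n$ for every $k\ge1$. This contradicts $v_{2^{jk}n}\le C'J_{2^{jk}n}=O(\log k)$. Hence $v_n$ is bounded. \qed

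\subsection{Proof of Corollary~\ref{cor:examples}}

(i) Let $\mathbf 1=(1,\dots,1)$. For an upper set $U$ and $z\in U$, put $t(z)=\sup\{t\ge0:z-t\mathbf 1\in U\}$. The box $(z-t(z)\mathbf 1,z]$ lies in $U\cap\dn z$, so $P(U\cap\dn z)\ge c\,t(z)^d$. Integrating along lines parallel to $\mathbf 1$ gives
\[
M_n\le C\int_0^\infty e^{-c(n-1)t^d}\,dt=O(n^{-1/d}).
\]
Conversely, take $U=\{z:\sum_jz^{(j)}\ge d/2\}$. Its points with $\sum_jz^{(j)}\le d/2+n^{-1/d}$ have total mass of order $n^{-1/d}$, and each satisfies $P(U\cap\dn z)\le C/n$. Thus $M_n\asymp n^{-1/d}$, and $J_n$ is bounded.

(ii) The number of minimal sample points in $U$ equals the number of copies in which the sample meets $U$. This is largest for $U=\Zcal$, so $M_k=(w/k)\{1-(1-1/w)^k\}$. For $k\ge w$ this lies in $[w/(2k),w/k]$, so $J_n$ is bounded by an absolute constant.

In both cases, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the result. \qed

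\subsection{Proof of Corollary~\ref{cor:price}}

Write $b=b_n$. The model is \eqref{eq:Q} with $R=[0,1]^d$, $h=8b$ and $m(z)=d^{-1}\sum_jz^{(j)}-1/2$. Each point is in conflict with a set of volume at most $2(16bd)^d/d!$, which is below $1/(40nL)$ for large $n$. Theorem~\ref{thm:forge} gives, uniformly over tests $\phi$,
\begin{equation}\label{eq:last}
\E_{Q^n}\phi\le\sup_{\Hfb}\E\phi+o(1).
\end{equation}
This proves the first claim.

For the second, divide the cube into $\lceil1/b\rceil^d$ equal cells. In each cell consider the lowest and highest of its $2^d$ half-size subcubes. If the lowest contains some $Z_i$ with $Y_i=1$ and the highest contains some $Z_j$ with $Y_j=-1$, form one such pair. Then $Z_i\preceq Z_j$, and the conditional mean of $X_i-X_j$ given the design is at least $2b-b=b$. Let $k$ be the number of pairs, and run \PS\ with $T=\sum(X_i-X_j)$.

To bound $k$, compare with a sample of Poisson size with mean $n/2$. That size is at most $n$ with probability tending to one. For the Poisson sample the cells are independent, and each yields a pair with probability of order $(nb^d)^2$, since $nb^d\to0$. As $n^2b^d\to\infty$, we have $k\ge cn^2b^d$ with probability tending to one. Hence $kb^2\to\infty$ in probability.

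By Chebyshev's inequality, $T\ge kb/2$ with probability tending to one. On that event, Hoeffding's inequality bounds the swap $p$-value by $\exp\{-T^2/(8k)\}\le\exp(-kb^2/32)$. The power therefore tends to one. By \eqref{eq:last}, so does the worst-case Type~I error over $\Hfb$. \qed

\end{document}
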